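# Sparse Phase Retrieval: Efficient Recovery from $O(k)$ Fourier Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $k$-sparse signal of length $n$ from samples of its power spectral density. Jaganathan, Oymak and Hassibi showed that $O(k^2\log n)$ samples allow polynomial-time recovery when the support is random and $k=o(\sqrt n)$. Later guarantees for unmasked Fourier measurements remain quadratic in $k$. We give a polynomial-time algorithm that uses $O(k)$ nonadaptive samples of a zero-padded DFT, which is optimal up to a constant factor.

The support is random, and $k$ is at least polylogarithmic in $n$ and in the dynamic range. Up to sparsity $\sqrt n$, apart from logarithmic factors, the nonzero values are arbitrary. Under a fourth-moment condition on the values, the same number of samples suffices up to sparsity $n^{1-\varepsilon}$.

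## I. Introduction

Detectors in crystallography, astronomy and optics record the intensity of a Fourier transform but not its phase. Reconstructing the signal from such data is the phase retrieval problem. In one dimension it generally has many solutions, and sparsity is a standard assumption for singling out the right one.

A $k$-sparse signal has $k$ unknown values, while its autocorrelation can have about $k^2$ nonzero entries. Existing provable methods find the autocorrelation first and the signal afterwards, so they take about $k^2$ measurements. In particular, Jaganathan, Oymak and Hassibi [1, Theorem V.3] use $O(k^2\log n)$ Fourier magnitudes. They suggest that a nonconvex program might succeed with $O(k\log n)$, and they reach that count efficiently with specially designed, non-Fourier measurements.

In this work we show that $O(k)$ Fourier magnitudes suffice for polynomial-time recovery, with no masks and no reference signal. The algorithm never solves for the whole autocorrelation. It starts at the two ends of the signal and moves inward in thin layers, and the same measurements serve every layer.

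Section II formulates the problem and Section III reviews earlier work. Section IV describes the measurements and the algorithm. Section V states the guarantee and discusses its optimality and limitations. The proof is in the Appendix.

## II. Problem Formulation

Let $x\in\mathbb C^n$, $N=3n$ and $e(t)=\exp(2\pi\mathbf i t/N)$. For a finitely supported sequence $z$, write $\hat z(\omega)=\sum_t z_te(\omega t)$, where $\omega\in\mathbb Z_N$. We choose $\Omega\subset\mathbb Z_N$ in advance and observe
$$|\hat x(\omega)|^2=\hat a(\omega)\quad(\omega\in\Omega),\qquad a_D=\sum_t x_{t+D}\overline{x_t}.$$
Time shift, conjugate reversal and global phase preserve the autocorrelation $a$. Signals related by these operations are called equivalent.

The signal is formed by placing fixed numbers $\theta_1,\dots,\theta_k$ at $k$ distinct positions, with all placements equally likely. The decoder knows $k$ and a number $\Lambda\ge n$ such that
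$$\Lambda^{-1}\le|\theta_i|\le\Lambda\quad\text{for all }i.$$
We put $\lambda=\log\Lambda$. Unmarked norms are Euclidean.

It is convenient to read the signal from both ends. Shift $x$ so that its support $S$ has minimum $0$ and maximum $d$, and set
$$u_i=x_i/x_0,\qquad v_j=x_0\overline{x_{d-j}},\qquad w=u*v.$$
Then $u_0=1$ and $w_T=a_{T-d}$. The supports of $u$ and $v$ are $A=S$ and $B=d-S$.

We will apply windows to the autocorrelation. If $h(t)=\sum_{|q|\le J}h_qe(qt)$ is a trigonometric polynomial of degree $J$, then
$$\widehat{hz}(\omega)=\sum_{|q|\le J}h_q\hat z(\omega+q).\tag{1}$$
Thus a run of consecutive frequencies gives a Fourier sample of $hz$ for every window $h$ of small enough degree.

## III. Background

The two-stage algorithm of [2] recovers random signals of sparsity $O(n^{1/2-\varepsilon})$ from the full autocorrelation. For partial data, Chen, Eldar and Goldsmith [3] use $2k^2-2k+2$ magnitudes and ask whether an efficient algorithm can use fewer. Beinert and Plonka [4] use $\frac32k(k-1)+1$ magnitudes via Prony's method. The uniqueness guarantee of [5] is also quadratic. We know of no earlier polynomial-time guarantee for general amplitudes from a subquadratic number of unmasked Fourier magnitudes.

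Linear or nearly linear counts are known when the measurement vectors can be designed [6], [7], or when masks can be applied to the signal [8], [9]. These schemes rely on interference introduced by the designer, which is not available here.

We use several existing ideas. Working inward from the largest distances is classical for the turnpike problem [10], and our support tests are versions of the intersection step of [2]. Decoding that spreads from a boundary is familiar from spatial coupling [11]. Chebyshev windows are used in sparse Fourier transforms [12]. Newton iterations appear in spectral factorization [13] and, on a candidate support, in GESPAR [14]. We also use iterative hard thresholding [15] and the small-ball method [16].

## IV. Recovery Algorithm

The algorithm treats positions and values with different measurements. Suppose the outer parts of $x$ are known very accurately. After their contribution is subtracted, the outermost remaining lags contain only polylogarithmically many significant entries. A Chebyshev window isolates these entries using $o(k)$ samples, and they reveal the next layer of the support.

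The values on that layer must then be found accurately enough to continue. For this we weight the sequences exponentially. The weighting preserves convolution and suppresses the unexplored interior. It also localizes the linearized problem, which allows $O(k)$ samples to determine the values in all layers.

### A. Measurements

Let $K$ be a large absolute constant, and let $C_1,C_2$ be large constants fixed in the proof. Set
$$\ell=\lceil20\lambda n/k\rceil,\qquad Q=\lceil n/\ell\rceil,\qquad\Delta=\lceil K\lambda\rceil\ell.$$
The set $\Omega$ consists of runs of consecutive frequencies with independent uniform centers in $\mathbb Z_N$:

- $M=\lceil C_1\lambda\rceil$ *long runs*, with centers $\omega_\mu$ and radius $11Q$;
- $M'=\lceil C_2\lambda^9\rceil$ *short runs*, with centers $\omega'_\mu$ and radius $\lceil C_2\sqrt k\rceil$.

For $k\ge\lambda^{20}$ this gives
$$|\Omega|=O(\lambda Q+\lambda^9\sqrt k)=O(k).\tag{2}$$

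### B. Subroutines

The *edge reader* uses the short runs to estimate the outermost entries of a sequence of lags. It has a cutoff $R$ and an accuracy parameter $\kappa$, and is constructed in Lemma A.3. Estimates of modulus below $\Lambda^{-2}/2$ are set to zero.

The *correction step* uses the long runs. Write $\tilde z_t=e^{-t/\ell}z_t$, so that $\tilde w=\tilde u*\tilde v$. Lemma A.4 gives a trigonometric polynomial $p$ of degree $10Q$ such that $\varpi(T)=p(T)e^{T/\ell}$ lies in $[1/2,2]$ on $[0,2n]$. For $\zeta$ supported on $[0,2n]$, define
$$\|\zeta\|_\Omega^2=\sum_{\mu=1}^M\sum_{|q|<Q}\big|\widehat{\varpi\zeta}(\omega_\mu+q)\big|^2.$$
Given estimates $u',v'$, a correction at depth $F$ solves
$$\min_{f,g}\ \big\|\tilde w-\tilde u'*\tilde v'-\tilde v'*f-\tilde u'*g\big\|_\Omega\tag{3}$$
over $f$ supported on $A\cap(0,F]$ and $g$ supported on $B\cap[0,F]$. It then adds $f,g$ to $\tilde u',\tilde v'$.

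This is a linear least-squares problem. Once $d$ is known, its data are available by (1), since $\varpi\tilde w=pw$ and $\hat w(\omega)=e(\omega d)|\hat x(\omega)|^2$.

---

**Algorithm 1: Layered phase retrieval**

**Input:** $|\hat x(\omega)|^2$ for $\omega\in\Omega$.
**Output:** An estimate of a signal equivalent to $x$.

1. **Start.** Apply the edge reader to $a$ with $R=n-6\Delta$ and $\kappa=4K$. This gives $d$, estimates $w'_T$ for $T\le4\Delta$, and their support $Z$.
   - With $i_1=\min(Z\setminus\{0\})$, put $T\le2\Delta$ in $B$ if $T,T+i_1\in Z$.
   - With $j_1=\min(B\setminus\{0\})$, put $T\le2\Delta$ in $A$ if $T,T+j_1\in Z$.
   - On these supports set $u'_i=w'_i/w'_0$ and $v'_j=w'_j$. Set $G=2\Delta$.
2. **Extend the support.** For $0\le T<G+4\Delta$, subtract $(u'*v')_T$ from $a_{T-d}$ and its conjugate from $a_{d-T}$, updating the Fourier samples accordingly. Apply the edge reader with $R=d-G-4\Delta$ and $\kappa=8$. Put $t\in(G,G+2\Delta]$ in $A$ if the estimate at lag $t+j-d$ is nonzero for a majority of $j\in B\cap[0,\ell)$. Extend $B$ symmetrically.
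3. **Update the values.** Make one correction at depth $G+2\Delta$. Increase $G$ by $\Delta$ and truncate $u',v'$ to $[0,G]$. If $G<0.7d$, return to step 2.
4. **Finish.** Fix $t_*\in A\cap[0.4d,0.6d]$. Let $\chi'=|v'_{d-t_*}/u'_{t_*}|$, and for $t>G$ set
$$u'_t=\overline{v'_{d-t}}/\chi',\qquad v'_t=\chi'\,\overline{u'_{d-t}}.$$
The current output is $\sqrt{\chi'}\,u'$. For higher accuracy, make a correction at depth $G$ and repeat this step.

---

## V. Phase Retrieval with a Linear Number of Measurements

**Theorem V.1.** *Fix $\delta,\varepsilon\in(0,1)$. There are constants $C$ and $n_0$, depending only on $\delta$ and $\varepsilon$, with the following property. Let $x$ be as in Section II, with $n\ge n_0$ and $k\ge\lambda^{20}$. Suppose that either*

*(a) $k\le\sqrt n/\lambda^7$, or*

*(b) $k\le n^{1-\varepsilon}/\lambda^{14}$ and $\frac1k\sum_i|\theta_i|^4\le\frac1\varepsilon\big(\frac1k\sum_i|\theta_i|^2\big)^2$.*

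*Then Algorithm 1 uses at most $Ck$ Fourier magnitudes. With probability at least $1-\delta$ over the placement and the frequencies, it recovers a signal equivalent to $x$. The support is found exactly, and the values are found to any accuracy $\eta$ in $\mathrm{poly}(n,\log(1/\eta))$ arithmetic operations.*

**Remark.** For i.i.d. Gaussian or uniform values, and for $0/1$ signals, we may take $\Lambda=n^2$. The hypotheses on the values then hold with probability tending to one, for small enough $\varepsilon$. So $O(k)$ magnitudes suffice throughout $\log^{21}n\le k\le n^{1-\varepsilon'}$, for any fixed $\varepsilon'>0$. Case (a) has no moment condition and permits $\Lambda$ as large as $\exp(n^c)$ for a small $c>0$. In both cases, the constant $C$ does not depend on $\Lambda$.

### A. Optimality

**Lemma V.1.** *With fewer than $k$ nonadaptive magnitudes, any measurable decoder has success probability zero for almost every $\theta\in\mathbb R^k$.*

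*Proof.* Fix the positions, the frequencies and the decoder's randomness. The data are a polynomial function of $\theta$. Outside a null set this function has locally constant rank less than $k$, so its level sets locally form a foliation with leaves of positive dimension. One output is equivalent to only finitely many real $\theta$. The correctly recovered set therefore meets each leaf in finitely many points, and is null. Fubini's theorem completes the proof. ∎

### B. Limitations

Our sampling scheme differs from that of [1]. The frequencies come in randomly placed runs, rather than being individually uniform. The signal is padded to length $3n$, whereas $2n$ suffices to define the aperiodic autocorrelation used in [1], [2]. Both features are used in the proof.

The theorem also concerns noiseless data. The weighting can amplify errors by a factor exponential in $k/\lambda$, and we make no claim of stability under noise.

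## Appendix

**Proof of Theorem V.1.** The measurement count is (2). We first describe the typical signal, then analyze the two subroutines, and finally follow the algorithm.

Throughout, $n$ is sufficiently large. Constants $c,C$ may depend on $\delta,\varepsilon,K$, but not on $C_1$. *Exponents written as $\Lambda^{O(1)}$ are absolute and independent of $K$.* We choose $K$ large compared with them.

Put $\rho=k/n$, $s=\rho\ell$ and $H=6\Delta$. Then
$$20\lambda\le s\le20\lambda+1,\qquad\rho H=O(\lambda^2),\qquad H=o(n),\qquad e^{-\Delta/\ell}\le\Lambda^{-K}.$$
All nonzero $u_i$, $v_j$ and $u_iv_j$ have modulus in $[\Lambda^{-2},\Lambda^2]$, and $|a_D|\le\Lambda^3$. Set $r=0$ in case (a) and $r=\lceil1/\varepsilon\rceil$ in case (b).

### 1. Typical signals

Let $\alpha,\beta$ be the restrictions of $\tilde u,\tilde v$ to $[0,\Delta]$, scaled to unit norm. Their supports are $A_0=A\cap[0,\Delta]$ and $B_0=B\cap[0,\Delta]$. Let $J_b=(b\ell,(b+1)\ell]$ for $b\ge-1$.

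Call a set *4-Sidon* if two sums of four of its elements are equal only when the summands agree as multisets. The same then holds for sums of two or three elements.

**Lemma A.1.** *With probability at least $1-\delta/2$, the following hold.*

*(P1) Every $\ell$ consecutive positions of the original signal contain between $s/2$ and $2s$ support points. In particular, $d\ge n-2\ell$.*

*(P2) Let $P=S\cap([0,H]\cup[d-H,d])$. For every interval $I$ of length at most $2H$, there is $X\subset S\setminus P$ with $|X|\le r$ such that $\big(P\cup(S\cap(I\cup(d-I)))\big)\setminus X$ is 4-Sidon.*

*(P3) Both $\sum_b\|\alpha1_{J_b}\|$ and $\sum_b\|\beta1_{J_b}\|$ are at most $100/\delta$.*

*(P4) In case (b), $\|\alpha\|_\infty,\|\beta\|_\infty\le Cs^{-1/6}$.*

*Proof.* By the hypergeometric Chernoff bound, (P1) fails with probability at most $2ne^{-s/8}=o(1)$.

For (P2) and (P3), condition on the two endpoints and their values, with $d\ge n-2\ell$. Any $q$ specified interior positions are all occupied with probability at most $(2\rho)^q$.

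A violation of the 4-Sidon property is a linear relation in which some interior point has a nonzero net coefficient. Call a list of $q$ violations a *chain* if each has such a point, its pivot, which occurs in no later violation. Given the pattern of coefficients and the at most $7q$ other interior points, the pivots are determined in reverse order. Hence, within a fixed set of $O(H)$ positions, the expected number of chains is
$$O_q\big(\rho^q(\rho H)^{7q}\big).$$
Taking $q=1$ shows that $P$ is 4-Sidon except with probability $O(\rho\lambda^{14})=o(1)$.

Suppose $P$ is 4-Sidon. For a given $I$, repeatedly choose a violation and delete a point outside $P$ that has a nonzero net coefficient in it. If $r$ deletions do not suffice, we obtain a chain of length $r+1$. It is enough to consider $O(n/H)$ intervals of length $3H$. The total failure probability is $O(k^2\lambda^{12}/n)$ in case (a) and $O(n(\rho\lambda^{14})^{r+1})$ in case (b). Both are $o(1)$.

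For (P3), the numbers $\xi_b=\|x1_{J_b}\|$, $0\le b<\Delta/\ell$, are exchangeable. Put $m_b=e^{-b}\xi_b$ and $m_*=\max_b m_b$. If $b\ge q\ge1$ and $m_b>e^{-q}m_*$, then swapping $\xi_b$ with $\xi_{b-q}$ makes $b-q$ the unique maximizer of the weighted sequence. The events that different indices are the unique maximizer are disjoint, so
$$\mathbb E\,\#\{b:m_b>e^{-q}m_*\}\le q+1.$$
For $b\ge0$ we have $\|\alpha1_{J_b}\|\le e\,m_b/m_*$, with $0/0=0$. Therefore
$$\mathbb E\sum_{b\ge-1}\|\alpha1_{J_b}\|\le1+e\sum_{q\ge1}(q+1)e^{1-q}<13.$$
The same holds for $\beta$. By Markov's inequality, (P3) fails with conditional probability at most $0.26\delta$.

For (P4), condition instead on a support satisfying (P1), so that the values are in uniformly random order. Rescale them to have mean square one. Then $\mathbb E\sum_t|\tilde x_t|^4\le Cs$, so $\|\tilde x\|_\infty\le s^{1/3}$ with probability $1-o(1)$. The sum $\sum_{t<\ell}|x_t|^2$ has mean at least $s/2$ and variance at most $2s/\varepsilon$, so it exceeds $s/4$ with probability $1-o(1)$. This bounds $\|\alpha\|_\infty$, and $\beta$ is symmetric. ∎

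From now on fix a signal satisfying (P1)–(P4). These properties are invariant under conjugate reversal, so we may assume that the least positive element of $A\cup B$ belongs to $A$.

An *edge pair* is a pair $(i,j)\in A\times B$ with $\min(i,j)\le H$ and $i+j\le4d/5$.

**Lemma A.2.**

*(i) Each integer $T$ is the sum of at most $2r+1$ edge pairs, and of at most one if $T\le H$.*

*(ii) For each integer $t\in[0,3d/4]$, at most $2r+1$ elements $j\in B_0$ have $t+j$ equal to the sum of an edge pair other than $(t,j)$. The same holds with $A$ and $B$ exchanged.*

*(iii) Let $I\subset[0,3d/4]$ have length at most $2H$. If $z$ is supported on $((A\cap I)+B_0)\cup((B\cap I)+A_0)$, then $\mathbb E_\omega|\hat z(\omega)|^4\le C\|z\|^4$ for uniform $\omega\in\mathbb Z_N$.*

*Proof.* Write $j^*=d-j$, so that a pair $(i,j)$ corresponds to the points $i,j^*\in S$. Given $X$ from (P2), divide the edge pairs into at most $2r+1$ classes. One class avoids $X$, and each other class has a specified point of $X$ in a specified role. A pair in one of the latter classes has its other point in $P$.

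For (i), take $I=[T-H,T]$. Two pairs with sum $T$ that avoid $X$ give $i+j'^*=i'+j^*$. Since $T<d$, we have $i\ne j^*$, and so $i=i'$. In every other class the sum determines the pair. If $T\le H$, all points involved lie in $P$.

For (ii), take $I=[t-H,t+\Delta]$. Suppose that distinct $j,\bar j\in B_0$ satisfy $t+j=i'+j'$ and $t+\bar j=i''+j''$, where $j'\ne j$ and the two pairs on the right belong to the same class. Then
$$j^*+i'+j''^*=\bar j^*+i''+j'^*.$$
The common point of $X$, if there is one, cancels. By (P2), $j^*$ must occur on the right. This is impossible, because $j\ne\bar j$, $j\ne j'$ and $i''\le4d/5<j^*$. Each class therefore accounts for at most one $j$.

For (iii), cover the support by $((A\cap I)\setminus X)+B_0$, its counterpart with $A$ and $B$ exchanged, and at most $2r$ translates of $A_0$ or $B_0$. Consider an equality between two sums of two elements of the first set. By (P2), it forces equality of the two $A$-summands and of the two $B$-summands as multisets, because the corresponding points lie in the disjoint ranges $[0,3d/4]$ and $[d-\Delta,d]$.

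Thus every integer has at most four ordered representations as a sum of two elements of this set. The same is true of the other covering sets. Their diameters are $O(H)$, so congruence of such sums modulo $N$ is equality. By Cauchy–Schwarz, $\mathbb E|\hat z|^4\le4\|z\|^4$ on each covering set. The triangle inequality in $L^4$ finishes the proof. ∎

### 2. Support recovery

Fix an integer $\sigma=\Theta(\lambda^4)$, with a constant large enough for the two uses of the edge reader in Part 4. For large $C_2$, Hoeffding's inequality gives, with probability $1-o(1)$,
$$\Big|\frac1{M'}\sum_\mu e(\omega'_\mu t)\Big|\le\frac1{8\sigma}\qquad(0<|t|<2n).\tag{4}$$

**Lemma A.3 (edge reader).** *Assume (4), $1\le\kappa\le4K$ and $n/5\le R\le n-\Delta$. There is an absolute constant $C_0$ with the following property. Let $z,z^{\rm err}$ be sequences on $|D|<n$. Suppose $z$ is $\sigma$-sparse, $\|z\|_\infty\le\Lambda^3$, and*
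$$|z^{\rm err}_D|\le\begin{cases}\Lambda^3,&|D|\le R,\\ \Lambda^{-C_0\kappa(1+(|D|-R)/\Delta)},&|D|>R.\end{cases}\tag{5}$$
*From the transform of $z+z^{\rm err}$ on the short runs, every $z_D$ with $|D|\ge R+\Delta$ can be computed to within $\Lambda^{5-\kappa}$ in polynomial time.*

*Proof.* Let $\mathsf T_J$ be the Chebyshev polynomial of degree $J$, and put
$$h(D)=\mathsf T_J\Big(1+2\,\frac{\cos(2\pi R/N)-\cos(2\pi D/N)}{1-\cos(2\pi R/N)}\Big).$$
For $|D|\le R$ we have $|h(D)|\le1$. For $R<|D|<n$, the angles lie in $[2\pi/15,2\pi/3]$ in absolute value. Hence the argument of $\mathsf T_J$ is $1+\Theta((|D|-R)/n)$, and
$$h(D)=\cosh\Big(J\cdot\Theta\big(\sqrt{(|D|-R)/n}\big)\Big),$$
with absolute implied constants.

Take $J$ to be a large absolute multiple of $\kappa\lambda\sqrt{n/\Delta}$, rounded up. Then $h(D)\ge\Lambda^\kappa$ for $|D|\ge R+\Delta$. For a suitable absolute $C_0$, condition (5) gives $|h(D)z^{\rm err}_D|\le1$ for $|D|>R$. Consequently $\|hz^{\rm err}\|_1\le2\Lambda^4$.

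Since $J=O(\sqrt k)$, identity (1) gives the transform of $h(z+z^{\rm err})$ at each $\omega'_\mu$. We can therefore compute $y=\Gamma\big(h(z+z^{\rm err})\big)$, where
$$\Gamma_{DD'}=\frac1{M'}\sum_\mu e\big(\omega'_\mu(D'-D)\big).$$
Starting from $z'=0$, repeatedly replace $z'$ by the $\sigma$ largest entries of $z'+y-\Gamma z'$.

If $\|z'-hz\|_\infty=E$, then by (4) the error before thresholding is at most $E/4+2\Lambda^4$. Thresholding at most doubles this error, since a true entry can be dropped only in favor of an entry whose true value is zero. After polynomially many iterations, $E\le\Lambda^5$. Division by $h(D)$ gives the result. ∎

### 3. Signal recovery

**Lemma A.4.** *There is an explicit real trigonometric polynomial $p$ of degree at most $10Q$ with $1/2\le p(T)e^{T/\ell}\le2$ on $[0,2n]$.*

*Proof.* Put $Q_0=n/\ell$. Extend $e^{-T/\ell}$ periodically from $[-n/2,5n/2)$, and convolve it with the law of a centered Gaussian $W$ of variance $n\ell/40$. The periodic function is bounded by $e^{Q_0/2}$, and $\mathbb P(|W|\ge n/2)\le2e^{-5Q_0}$. On $[0,2n]$ the result is therefore
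$$\gamma e^{-T/\ell}+O(e^{-4.5Q_0}),\qquad\gamma=\mathbb E\big[e^{-W/\ell};\,|W|<n/2\big]\ge\tfrac12.$$
Its $q$th Fourier coefficient has modulus at most $\exp(Q_0/2-\pi^2q^2/(180Q_0))$. Discarding $|q|>10Q$ adds an error $O(e^{-4.5Q_0})$. Both errors are negligible compared with $e^{-T/\ell}\ge e^{-2Q_0}$. Normalize so that $p(0)=1$. ∎

The next lemma is the reason that $O(k)$ samples suffice.

**Lemma A.5.** *For large $C_1$, the following holds with probability $1-o(1)$ over the long runs. For all $f$ supported on $A\cap(0,3d/4]$ and $g$ supported on $B\cap[0,3d/4]$,*
$$\|\tilde v*f+\tilde u*g\|_\Omega\ge\Lambda^{-O(1)}(\|f\|+\|g\|).\tag{6}$$

*Proof.* For now allow $f_0\ne0$, and consider
$$\zeta=\beta*f+\alpha*g=\sum_\iota y_\iota\psi_\iota,\qquad y=(f,g).$$
The columns $\psi_\iota$ are the shifts of $\beta$ by $A\cap[0,3d/4]$ and the shifts of $\alpha$ by $B\cap[0,3d/4]$. We first prove
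$$\|\zeta\|_\Omega\ge c\|y\|/\sqrt n\qquad\text{whenever }f\perp\alpha.\tag{7}$$

**Energy.** The array $f_i\beta_j+\alpha_ig_j$ is supported on edge pairs, and summing it over $i+j=T$ gives $\zeta_T$. If $f\perp\alpha$, its squared norm is $\|y\|^2$.

In case (a), no two edge pairs share a sum. In case (b), Lemma A.2(ii) and (P4) show that the pairs sharing a sum with another pair carry squared norm at most
$$2(2r+1)\big(\|\beta\|_\infty^2\|f\|^2+\|\alpha\|_\infty^2\|g\|^2\big)=o(1)\|y\|^2.$$
In both cases, $\|\zeta\|^2\ge\|y\|^2/2$.

**Localization.** Use the Fejér window
$$\phi(T)=\Big(\frac{\sin(\pi QT/N)}{Q\sin(\pi T/N)}\Big)^2.$$
It has degree less than $Q$, and its coefficients are nonnegative with sum one. Also, $\phi\ge c$ on $[-\ell,\ell]$, and $\phi(T)\le C(1+|T|/\ell)^{-2}$ for $|T|\le n$.

For each multiple $\tau$ of $\ell$ in $[0,d]$, put
$$\phi_\tau=\phi(\cdot-\tau),\quad\gamma_{\tau\iota}=\|\phi_\tau\psi_\iota\|\le1,\quad\|y\|_\tau^2=\sum_\iota\gamma_{\tau\iota}|y_\iota|^2,\quad V_\tau=\|\phi_\tau\varpi\zeta\|.$$
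For the column $\beta(\cdot-i)$,
$$\gamma_{\tau\iota}\le C\sum_b\|\beta1_{J_b}\|\,\big(1+|b+(i-\tau)/\ell|\big)^{-2},$$
and similarly for shifts of $\alpha$. By (P1) and (P3),
$$\sum_\tau\gamma_{\tau\iota}\le C,\qquad\sum_\iota\gamma_{\tau\iota}\le Cs.\tag{8}$$
If $f\perp\alpha$, the energy bound gives $\sum_\tau V_\tau^2\ge c\|y\|^2$. On the other hand, $\sum_\tau(\|y\|_\tau^2+\|y\|^2/n)\le C\|y\|^2$. So some $\tau$ satisfies
$$V_\tau\ge c_1\max\{\|y\|_\tau,\ \|y\|/\sqrt n\}.\tag{9}$$

**One random frequency.** Fix $\tau$ and any $y$ with $\|y\|_\tau\le1$, and let $Y=\widehat{\phi_\tau\varpi\zeta}$. Then $\mathbb E_\omega|Y|^2=V_\tau^2$. By Lemma A.2(i), each integer lies in the support of at most $4r+2$ columns. Hence any set $\mathcal I$ of columns contributes to $Y$ a function of squared $L^2$ norm at most
$$C\sum_{\iota\in\mathcal I}\gamma_{\tau\iota}^2|y_\iota|^2\le C\max_{\iota\in\mathcal I}\gamma_{\tau\iota}.$$
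Columns whose shift is more than $2\Delta$ from $\tau$ have $\gamma_{\tau\iota}=O(\lambda^{-2})$, so together they contribute $L^2$ norm $O(1/\lambda)$.

The remaining part $Y'$ has $\|Y'\|_{L^2}\le C$. By Lemma A.2(iii), it also has $\|Y'\|_{L^4}\le C\|Y'\|_{L^2}$. The Paley–Zygmund inequality gives $\mathbb P(|Y'|\ge\|Y'\|_{L^2}/2)\ge c$. Therefore
$$\mathbb E\min(|Y|,1)\ge c_2V_\tau-O(1/\lambda).\tag{10}$$

**The sampled frequencies.** Let
$$U_\tau=\sup_{\|y\|_\tau\le1}\Big(\mathbb E\min(|Y|,1)-\frac1M\sum_\mu\min(|Y(\omega_\mu)|,1)\Big).$$
We use Maurer's contraction inequality [17]. For a 1-Lipschitz function $\Phi:\mathbb C\to\mathbb R$ and independent random signs, it states that
$$\mathbb E\sup\sum_\mu\epsilon_\mu\Phi(Y_\mu)\le\sqrt2\,\mathbb E\sup\sum_\mu(\epsilon_\mu\operatorname{Re}Y_\mu+\epsilon'_\mu\operatorname{Im}Y_\mu).$$
Symmetrization, this inequality, Cauchy–Schwarz and (8) give
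$$\mathbb EU_\tau\le\frac C{\sqrt M}\Big(\sum_{\iota:\gamma_{\tau\iota}>0}\frac{\|\phi_\tau\varpi\psi_\iota\|^2}{\gamma_{\tau\iota}}\Big)^{1/2}\le C\sqrt{s/M}.$$
Changing one center changes $U_\tau$ by at most $1/M$. By the bounded differences inequality and a union bound, with probability $1-o(1)$ we have $U_\tau\le C\sqrt{\lambda/M}$ for every $\tau$. Choose $C_1$ so that this bound and the $O(1/\lambda)$ term in (10) total at most $c_1c_2/2$.

Now take $y\ne0$ with $f\perp\alpha$, and choose $\tau$ as in (9). Since $V_\tau>0$, we may scale so that $\|y\|_\tau=1$. Then
$$\frac1M\sum_\mu|Y(\omega_\mu)|\ge c_2V_\tau/2\ge c\|y\|/\sqrt n.$$
By (1), each $|Y(\omega_\mu)|$ is at most $\|\zeta\|_\Omega$. This proves (7).

**Removing the normalization.** Let $f,g$ be as in the statement, and let $u^\circ,v^\circ$ be the restrictions of $\tilde u,\tilde v$ to $[0,\Delta]$. Choose a scalar $t$ such that $f'=f-tu^\circ$ is orthogonal to $u^\circ$, and put $g'=g+tv^\circ$. Then
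$$v^\circ*f+u^\circ*g=v^\circ*f'+u^\circ*g'.$$
Since $f_0=0$ and $u_0=1$, we have $|t|\le\|f'\|$. Thus $\|f\|+\|g\|\le\Lambda^{O(1)}(\|f'\|+\|g'\|)$. As $\|u^\circ\|,\|v^\circ\|\ge\Lambda^{-2}$, inequality (7) gives (6) with $u^\circ,v^\circ$ in place of $\tilde u,\tilde v$.

Finally, $\|\cdot\|_\Omega\le\Lambda^{O(1)}\|\cdot\|$. Restoring the tails changes the left side by at most $\Lambda^{O(1)-K}(\|f\|+\|g\|)$, which is negligible for large $K$. ∎

**Lemma A.6 (correction step).** *Assume (6). Let $u',v'$ be supported in $A,B$, with $u'_0=1$ and*
$$\|\tilde u-\tilde u'\|+\|\tilde v-\tilde v'\|\le E\le\Lambda^{-K}.$$
*Let $E_F$ be the same error restricted to indices greater than $F$, where $F\le3d/4$. After a correction at depth $F$, the total weighted error is at most $\Lambda^{O(1)}(E^2+E_F)$.*

*Proof.* Put $f^\circ=\tilde u-\tilde u'$ and $g^\circ=\tilde v-\tilde v'$. Then
$$\tilde w-\tilde u'*\tilde v'=\tilde v'*f^\circ+\tilde u'*g^\circ+f^\circ*g^\circ.$$
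The restrictions of $f^\circ,g^\circ$ to $[0,F]$ are feasible in (3), with objective at most $\Lambda^{O(1)}(E^2+E_F)$. The minimizer does at least as well. Since $E\le\Lambda^{-K}$, inequality (6) remains valid, up to a factor of two, with $\tilde u',\tilde v'$ in place of $\tilde u,\tilde v$. Apply it to the difference of these two feasible points. ∎

### 4. Correctness of Algorithm 1

With probability at least $1-\delta$, properties (P1)–(P4), (4) and (6) all hold. The rest of the argument is deterministic, so the reuse of measurements causes no difficulty.

We show that each time $G$ is set, the sets $A\cap[0,G]$ and $B\cap[0,G]$ are known, $u',v'$ are supported on them, $u'_0=1$, and
$$\|(\tilde u-\tilde u')1_{[0,G]}\|+\|(\tilde v-\tilde v')1_{[0,G]}\|\le\Lambda^{-K/2}e^{-G/\ell}.\tag{11}$$

**Starting.** Split $a$ into its part $z$ on $|D|>n-6\Delta$ and the remainder $z^{\rm err}$. The nonzero entries of $z$ are values $w_T$ with $T<H$ and their conjugates. By (P1) there are $O(\lambda^4)$ of them. By Lemma A.2(i), each is a single product of modulus at least $\Lambda^{-2}$.

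Since $d\ge n-\Delta$, Lemma A.3 identifies $d$ and $Z=(A+B)\cap[0,4\Delta]$ exactly. It also estimates $w$ on $[0,4\Delta]$ to within $\Lambda^{5-4K}$.

By our choice of orientation $i_1\in A$, and $i_1\le\ell$ by (P1). Every $T\in B\cap[0,2\Delta]$ therefore passes the first test in step 1. Conversely, suppose $T=i+j$ and $T+i_1=i'+j'$, with $i,i'\in A$ and $j,j'\in B$. Then
$$i+i_1+(d-j')=0+i'+(d-j).$$
All these points lie in the 4-Sidon set $P$, so $i=0$ and $T\in B$. The test for $A$ is symmetric.

On these supports $v_j=w_j$ and $u_i=w_i/w_0$, so the estimates have error $\Lambda^{O(1)-4K}$. Since $e^{-2\Delta/\ell}\ge e^{-2}\Lambda^{-2K}$, this proves (11) for $G=2\Delta$.

**Extending the support.** Assume (11) with $G<0.7d$. Then $R=d-G-4\Delta\ge n/5$. For $0\le T<G+4\Delta$, split the residual in step 2 as
$$z_{T-d}=\sum_{\substack{i+j=T\\\max(i,j)>G}}u_iv_j,\qquad z^{\rm err}_{T-d}=\big((u1_{[0,G]})*(v1_{[0,G]})-u'*v'\big)_T.$$
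Use conjugates at the opposite lags, and assign the lags $|D|\le R$ to $z^{\rm err}$.

Each pair contributing to $z$ has one index in $(G,G+4\Delta)$ and the other below $4\Delta$. These are edge pairs, and there are $O(\lambda^4)$ of them. By (11),
$$|z^{\rm err}_{T-d}|\le\Lambda^{O(1)-K/2}\min\{1,e^{(T-G)/\ell}\}.$$
For $\kappa=8$, condition (5) asks for the bound $\Lambda^{-40C_0}\exp(-8C_0\lambda(G-T)/\Delta)$. This holds for large $K$, because $\Delta\ge K\lambda\ell$. The edge reader therefore estimates $z_{T-d}$ to within $\Lambda^{-3}$ for all $T\le G+3\Delta$.

Fix $t\in(G,G+2\Delta]$. By Lemma A.2(ii), for all but $2r+1$ elements $j\in B\cap[0,\ell)$ we have $z_{t+j-d}=u_tv_j$. This is zero if $t\notin A$, and has modulus at least $\Lambda^{-2}$ otherwise. There are at least $s/2>4r+2$ voters, so the majority is correct. The same argument applies to $B$.

**Updating the values.** Put $F=G+2\Delta\le2G$. Before the correction, the total weighted error is at most $\Lambda^{O(1)}e^{-G/\ell}\le\Lambda^{-K}$, and $E_F\le\Lambda^{O(1)}e^{-F/\ell}$. By Lemma A.6, the new error is at most
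$$\Lambda^{O(1)}e^{-F/\ell}\le\Lambda^{O(1)-K}e^{-(G+\Delta)/\ell}.$$
This gives (11) at $G+\Delta$ and completes the induction.

**Finishing.** When the loop ends, $0.7d\le G\le3d/4$, so all of $S$ is known. The total weighted error is bounded by a number $E\le\Lambda^{O(1)}e^{-0.7d/\ell}$. Since $d/\ell\ge c\lambda^{19}$, the factor $e^{-0.1d/\ell}$ is smaller than every fixed negative power of $\Lambda$.

With $\chi=|x_0|^2$, the true sequences satisfy $u_t=\overline{v_{d-t}}/\chi$ and $v_t=\chi\overline{u_{d-t}}$. Step 4 evaluates these identities using only coordinates with index at most $0.6d$. So $\chi'$ and the reset coordinates have unweighted error at most $\Lambda^{O(1)}Ee^{0.6d/\ell}$.

After the reset, $E_G\le\Lambda^{O(1)}Ee^{-0.1d/\ell}$ and the total weighted error is at most $2E$. Lemma A.6 bounds the error after the next correction by
$$\Lambda^{O(1)}\big(E^2+Ee^{-0.1d/\ell}\big)\le E/2.$$
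Thus $\sqrt{\chi'}\,u'$ converges geometrically to $|x_0|u$, which is equivalent to $x$. Accuracy $\eta$ is reached after $O(n+\log(1/\eta))$ repetitions.

The main loop runs at most $n$ times, and each pass uses one edge reading and one least-squares problem of polynomial size. This proves the theorem. ∎
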